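# The Limits of Information Based Inference in Incomplete Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what can be learned about the Kullback–Leibler pseudo-true parameter of a possibly misspecified incomplete model with finitely many outcomes, when no smoothness bound is placed on the selection mechanism or on the choice probabilities. The answer is a set that we call the *pseudo-true hull*. (i) If covariates are nonatomic and predictions are not nested across parameter values, every closed confidence set with uniform coverage contains each point of the hull with at least the nominal probability, at every sample size. (ii) We construct a confidence set that covers the whole hull in finite samples under every distribution. It converges to the hull when choice probabilities are consistently estimated and bounded away from zero. (iii) In smooth models the hull is governed by an explicit set-valued score. In the standard entry game, no uniformly valid confidence set shrinks to a point, even at a correctly specified, point identified, interior parameter. (iv) We find the corresponding limit under a bound on misspecification. For Lipschitz models with positive predicted probabilities, we also give a modified target that is sharp and can be learned under every distribution.

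**Keywords:** Incomplete models, misspecification, uniform inference, spurious precision, set-valued score.

## 1. Introduction

Researchers use incomplete models because they do not know how one outcome is selected from the several that their theory allows. They use misspecification-robust inference because they do not fully trust the theory either. For complete models, White (1982) deals with the second concern at little cost. Inference on his pseudo-true value needs no assumption on how the distribution of outcomes varies with the covariates. Molinari (2020) poses the problem of finding a parallel for partially identified models, together with confidence sets that do not become spuriously precise under misspecification.

Kaido and Molinari (2024) give a likelihood-based answer. Their pseudo-true set minimizes the Kullback–Leibler divergence between the data and the set of distributions that the model predicts, and they cover it by inverting a score test. Their coverage theorem requires conditional choice probabilities to be estimated at a rate faster than $n^{-1/4}$, which they obtain from a bound on a Hölder norm. But choice probabilities inherit whatever dependence the selection mechanism has on the covariates. The bound therefore restricts the very object that the model was meant to leave free. Is it a technical convenience? If not, what can be learned without it?

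We answer both questions for models with finitely many outcomes, compact covariate and parameter spaces, and predictions that are continuous in the covariates and Lipschitz in the parameter. The argument has three steps.

First, we define the pseudo-true hull. It collects the parameter values that would be pseudo-true if one could also condition on some variable that does not enter the model. The hull is never empty, reduces to White's value in complete models, and is characterized by unconditional moment inequalities.

Second, we show that the hull is exactly what can be learned. With nonatomic covariates and non-nested predictions, a uniformly valid closed confidence set must contain each of its points with at least the nominal probability (Theorem 3.2). Conversely, we construct a confidence set that is valid in finite samples for every distribution and every first-stage estimator. It converges to the hull if the first stage is consistent and choice probabilities are bounded away from zero (Theorem 3.3).

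Third, we compute the hull in smooth models through a set-valued score (Theorem 3.4). For smooth models that satisfy the conditions of the lower bound and have positive predicted probabilities, we identify exactly when White's guarantee survives (Theorem 3.5). It does so when an explicit index of incompleteness vanishes. Otherwise the index bounds the diameter of the hull from below, provided the hull has a point in the interior of the parameter space where the index is positive and choice probabilities are bounded away from zero. The index is positive in the two-player entry game. In that game the smoothness bound is thus what allows confidence sets to shrink.

The hull also bears on spurious precision. In a logit model with an interval regressor and other continuous regressors, the pseudo-true set collapses to a point under any misspecification, however slight. When the hull lies inside the parameter space, it keeps a nonempty interior and varies in a Lipschitz manner with the data (Proposition 3.1).

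The hull can be strictly larger than the sharp identified set, so we study two routes back to sharpness. One bounds the amount of misspecification. The other changes the target. For Lipschitz models with positive predicted probabilities, the new target agrees with that of Kaido and Molinari on a smoothness class. It is also sharp under arbitrary selection and can be learned under every distribution (Theorem 4.1).

**Related Literature.** Ponomareva and Tamer (2011), Kaido and White (2013), Stoye (2020), Andrews and Kwon (2024), and Li, Kédagni, and Mourifié (2024) study misspecified partially identified models. They do not characterize what can be learned about a Kullback–Leibler minimizer. Chen, Christensen, and Tamer (2018) develop likelihood-based inference for identified sets. Li and Henry (2022) and Kaido and Zhang (2025) obtain finite-sample validity under unrestricted selection. Their procedures, like that of Li and Henry (2026), take the structural model to be correct.

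Our lower bound hides a mean-preserving spread in a nonatomic covariate. This device is Lemma 1 of Barber (2020), who uses it for confidence intervals on a regression function; see also Lee and Barber (2021). Our target is a finite-dimensional maximizer, for which the same device costs nothing in a complete model. Optimization over spreads is familiar from Kamenica and Gentzkow (2011). The layered structure of projections onto a core goes back to Huber and Strassen (1973) and Fujishige (1980). The hull in our logit example resembles the identified set for best linear predictors in Beresteanu and Molinari (2008).

**Outline.** Section 2 sets out the model. Section 3 contains the main results. Section 4 treats the two routes back to sharpness, and Section 5 concludes. Proofs are in Appendix A.

## 2. Notation and Motivating Examples

The outcome $Y$ lies in a set $\mathcal Y$ with $M$ elements. Let $\Delta$ be the simplex on $\mathcal Y$, with vertices $e_y$. The covariate $X$ lies in $\mathcal X\subset\mathbb R^{d_X}$ and the parameter $\theta$ in $\Theta\subset\mathbb R^d$. The model predicts that $Y$ belongs to a nonempty set $G(U|X;\theta)$, where the latent variable $U$ has law $F_\theta$ given $X$. For nonempty $S,A\subseteq\mathcal Y$, let

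$$m_\theta(S|x)=F_\theta\big(G(U|x;\theta)=S\big),\qquad \kappa_\theta(A|x)=\sum_{S:\,S\cap A\ne\emptyset}m_\theta(S|x).$$

A *selection rule* $\sigma$ assigns to each $S$ a distribution $\sigma(\cdot|S)$ on $S$. It yields the prediction $q_{\theta,\sigma}(y|x)=\sum_S m_\theta(S|x)\sigma(y|S)$. By Artstein (1983), the set of all predictions at $x$ is

$$\mathfrak q_{\theta,x}=\{q\in\Delta:\ q(A)\le\kappa_\theta(A|x)\text{ for all }A\}.$$

The model is *complete* if $m_\theta$ charges only singletons.

**Assumption 1.** (a) $\mathcal X$ and $\Theta$ are compact. (b) $m_\theta(S|x)$ is continuous in $(\theta,x)$, and $\sum_S|m_\theta(S|x)-m_\vartheta(S|x)|\le C_0\|\theta-\vartheta\|$. (c) $\kappa_\theta(\{y\}|x)\ge c>0$ for all $\theta,x,y$.

Part (c) says that every outcome is possible under some selection rule. For $p\in\Delta$, define the profiled and the saturated log-likelihoods

$$L(\theta|x,p)=\max_{q\in\mathfrak q_{\theta,x}}\sum_y p(y)\ln q(y),\qquad \bar L(p)=\sum_y p(y)\ln p(y).$$

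Lemma A.1 shows that $L$ is continuous, and Lipschitz in $\theta$ with constant $\Lambda=C_0/c$.

The data are i.i.d. from a law $P$ with covariate distribution $P_X$ and conditional choice probabilities $p_P(x)\in\Delta$. The divergence of the data from the predictions of $\theta$ is

$$I(\theta,P)=\mathbb E\big[\bar L(p_P(X))-L(\theta|X,p_P(X))\big].$$

The pseudo-true set of Kaido and Molinari is $\Theta^*(P)=\arg\min_\theta I(\theta,P)$. The sharp identified set is $\Theta_I(P)=\{\theta:I(\theta,P)=0\}$. The model is correctly specified if $\Theta_I(P)$ is nonempty.

**Example 1** (Entry game; Tamer, 2003). Player $j=1,2$ earns $Y_j(X_j^\top\beta_j+\delta_jY_{3-j}+U_j)$, and $G$ is the set of pure strategy Nash equilibria. Each $X_j$ includes a constant. The errors are standard bivariate normal, with a correlation in $(-1,1)$ that is known or part of $\theta$. The set $\Theta$ is compact and convex with nonempty interior, and $\delta_1,\delta_2<0$ on it. The only non-singleton value of $G$ is $\{(1,0),(0,1)\}$. $\square$

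**Example 2** (Interval regressor; Manski and Tamer, 2002). Let $Y=\mathbf 1\{Z^\top\theta+V+U\ge0\}$, with $U$ logistic and independent of $X=(Z,V_L,V_U)$. The variable $V$ is known only to lie in $[V_L,V_U]$, where $V_L<V_U$. The set $\Theta$ is compact and convex. The model predicts $q(1)\in[a,b]$, where $a$ and $b$ are the logistic distribution function evaluated at $z^\top\theta+v_L$ and $z^\top\theta+v_U$. $\square$

## 3. Inference with Unrestricted Selection

### 3.1 The Pseudo-True Hull

**Definition 3.1.** A *refinement* of $P$ is a law $R$ of a pair $(X,\pi)\in\mathcal X\times\Delta$ with $X\sim P_X$ and $\mathbb E_R[\pi|X]=p_P(X)$. Let $\mathcal R(P)$ be the set of refinements and let $L_R(\theta)=\mathbb E_R L(\theta|X,\pi)$. The *pseudo-true hull* is

$$H(P)=\bigcup_{R\in\mathcal R(P)}\arg\max_{\theta\in\Theta}L_R(\theta).$$

One may think of $\pi$ as the distribution of $Y$ given $X$ and a further variable that does not enter the model. In a complete model, conditioning on such a variable changes nothing. In an incomplete model it changes the fitted selection rule, and with it the best-fitting parameter.

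We measure how far $\theta$ is from being optimal for some refinement by

$$\Gamma(\theta,P)=\min_{R\in\mathcal R(P)}\ \sup_{\vartheta\ne\theta}\frac{[L_R(\vartheta)-L_R(\theta)]_+}{\|\vartheta-\theta\|}.$$

For a finitely supported measure $\mu\ge0$ on $\Theta$, let

$$f_{\theta,\mu}(x,p)=\int\big[L(\vartheta|x,p)-L(\theta|x,p)\big]\,d\mu(\vartheta).$$

A bounded measurable function $\varphi:\mathcal X\to\mathbb R^{\mathcal Y}$ is a *certificate against* $\theta$ if, for some such $\mu$ with $\int\|\vartheta-\theta\|d\mu\le1$,

$$p\cdot\varphi(x)\le f_{\theta,\mu}(x,p)\quad\text{for all }(x,p)\in\mathcal X\times\Delta.\tag{3.1}$$

Condition (3.1) involves only the model. We write $\mathbb E_P\varphi$ for $\mathbb E_P[\varphi(Y|X)]$.

**Theorem 3.1.** *Under Assumption 1, $H(P)$ is compact, contains $\Theta^*(P)$, and equals $\{\theta:\Gamma(\theta,P)=0\}$. Moreover,*

$$\Gamma(\theta,P)=\sup\{\mathbb E_P\varphi:\ \varphi\text{ is a certificate against }\theta\}.$$

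*If the model is complete, $H(P)=\Theta^*(P)$ is the set of White's pseudo-true values.*

The hull is therefore defined by the inequalities $\mathbb E_P\varphi\le0$, which are linear in $P$. In particular, a parameter value that lies in the hull of two populations lies in the hull of any pooling of them.

### 3.2 A Lower Bound for Every Confidence Set

**Assumption 2.** (a) $P_X$ has no atoms. (b) For all $\theta\ne\vartheta$, $P_X(\mathfrak q_{\theta,X}\not\subseteq\mathfrak q_{\vartheta,X})>0$.

Part (b) rules out that one parameter value predicts everything that another does. It holds in Example 2 if $\mathbb E[ZZ^\top]$ is nonsingular. It holds in Example 1 if the predicted probabilities of $(0,0)$ and $(1,1)$, as functions of $X$, identify $\theta$.

Let $\mathcal P(P_X)$ be the set of laws with covariate distribution $P_X$ whose choice probabilities are strictly positive polynomials on $\mathcal X$. No common bound is imposed on their degree or on their distance from zero. For a random closed set $CS_n\subseteq\Theta$ computed from $n$ observations, define

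$$\gamma_n=\inf_{P'\in\mathcal P(P_X)}P'^{\,n}\big(CS_n\cap\Theta^*(P')\ne\emptyset\big).$$

Any confidence set that covers each pseudo-true value with probability $1-\alpha$ over this class has $\gamma_n\ge1-\alpha$.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold. For every $n$, every random closed set $CS_n$, and every $P$ with covariate distribution $P_X$,*

$$P^n(\theta\in CS_n)\ge\gamma_n\quad\text{for all }\theta\in H(P).$$

The inequality holds at each $n$, so it also applies to procedures that are only asymptotically uniformly valid. It holds at every $P$, however smooth, so a procedure cannot first detect smoothness and then exploit it. There is no conflict with the coverage theorem of Kaido and Molinari, whose class of distributions is smaller.

### 3.3 A Confidence Set That Attains the Bound

Let $\hat p:\mathcal X\to\Delta$ be any estimator computed from an independent sample, such as the other half of the data. Let $\Theta_n\subseteq\Theta$ be a set of $N$ points such that every point of $\Theta$ is within $n^{-2}$ of one of them. One can take $N=O(n^{2d})$. Fix a constant $B\ge\Lambda$. For $t\in\Theta_n$ and a probability vector $w$ on $\Theta_n$, let

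$$g_{t,w}(x,p)=\sum_{\vartheta\in\Theta_n}w(\vartheta)\,\frac{L(\vartheta|x,p)-L(t|x,p)}{\max\{\|\vartheta-t\|,1/n\}}.$$

For each $t$, let $(\hat w,\hat\varphi_1,\dots,\hat\varphi_n)$ be a measurably chosen solution of the linear program

$$\max_{w,\ \varphi_i\in[-B,\Lambda]^{\mathcal Y}}\ \sum_{i=1}^n\hat p(X_i)\cdot\varphi_i\quad\text{subject to}\quad p\cdot\varphi_i\le g_{t,w}(X_i,p)\ \text{ for all }p\in\Delta,\ i\le n.\tag{3.2}$$

The program does not use $Y_1,\dots,Y_n$. Define

$$T_n(t)=\frac1n\sum_{i=1}^n\hat\varphi_i(Y_i),\qquad u_n=\sqrt{\frac{\ln(2N^2/\alpha)}{2n}},\qquad \tau_n=(B+3\Lambda)u_n+\frac\Lambda n,$$

$$CS_n=\big\{\theta\in\Theta:\ \|\theta-t\|\le n^{-2}\text{ for some }t\in\Theta_n\text{ with }T_n(t)\le\tau_n\big\}.$$

Write $\eta_n=n^{-1}\sum_i\|\hat p(X_i)-p_P(X_i)\|_1$ for the first-stage error and $d_H$ for the Hausdorff distance.

**Theorem 3.3.** *Let Assumption 1 hold.*

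*(i) For every $n$, $P$ and $\hat p$, the probability that $H(P)\subseteq CS_n$ is at least $1-\alpha$.*

*(ii) Suppose $\min_y p_P(y|X)\ge2\Lambda/B$ a.s. With probability at least $1-\alpha$, every point of $CS_n$ is within $2/n$ of*

$$\big\{\theta:\ \Gamma(\theta,P)\le4B(\eta_n+4u_n+2/n)\big\}.$$

*(iii) Suppose in addition that $\alpha=1/n$, $N=O(n^{2d})$ and $\eta_n\to_p0$. Then $d_H(CS_n,H(P))\to_p0$. If also $\Gamma(\theta,P)\ge a_0\operatorname{dist}(\theta,H(P))$ on $\Theta$ for some $a_0>0$, then*

$$d_H(CS_n,H(P))=O_p\big(\eta_n+\sqrt{\ln n/n}\big).$$

The first stage affects power but not validity. Nearest-neighbor estimators give $\eta_n\to_p0$ for every $P$ (Stone, 1977). Since the whole hull is covered, the image of $CS_n$ covers any subvector or counterfactual function of $\theta$. Intersecting the sets for $B=2^k\Lambda$ at levels $2^{-k}\alpha$, $k\ge1$, removes the need to know a lower bound on $p_P$.

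Under their joint conditions, Theorems 3.2 and 3.3 show that $H(P)$ is the smallest possible limit of a uniformly valid confidence set. We do not claim that the rate in part (iii) is optimal.

### 3.4 The Set-Valued Score

**Assumption 3.** (a) $\Theta$ is convex with nonempty interior, and $\nabla m_\theta(S|x)$ exists and is continuous on $\operatorname{int}\Theta\times\mathcal X$. (b) $q(y)\ge c$ for all $q\in\mathfrak q_{\theta,x}$ and all $\theta,x,y$. (c) $\sum_S\|\nabla m_\theta(S|x)-\nabla m_\vartheta(S|x)\|\le C_1\|\theta-\vartheta\|$ on $\operatorname{int}\Theta$.

Gradients are taken in $\theta$. Example 1 satisfies Assumptions 1 and 3, and so does Example 2 if $\Theta$ has nonempty interior. For nonempty $A\subseteq\mathcal Y$, define the predictions *truncated to* $A$:

$$\mathfrak r_{\theta,x}(A)=\{q\,\mathbf 1_A:\ q\in\mathfrak q_{\theta,x},\ q(A)=\kappa_\theta(A|x)\}.$$

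These arise from rules that select in $A$ whenever possible, with outcomes outside $A$ discarded. The *set-valued score* is the polytope

$$K(\theta,x,p)=\Big\{\sum_A\omega_A\nabla\kappa_\theta(A|x):\ \omega\ge0,\ \sum_A\omega_A\kappa_\theta(A|x)=1,\ p(D)\le\sum_A\omega_A\kappa_\theta(A\cap D|x)\ \ \forall D\subseteq\mathcal Y\Big\},$$

where $\kappa_\theta(\emptyset|x)=0$. We write $\mathbb E[K]$ for the set of means of measurable selections of $K(\theta,X,p_P(X))$.

**Theorem 3.4.** *Let Assumptions 1 and 3(a) hold and let $\theta\in\operatorname{int}\Theta$.*

*(i) $L(\cdot|x,p)$ is differentiable at $\theta$, and $\{\nabla L_R(\theta):R\in\mathcal R(P)\}=\mathbb E[K]$.*

*(ii) If $\theta\in H(P)$, then $0\in\mathbb E[K]$. If $L$ is concave in $\theta$, the converse holds and $\Gamma(\theta,P)=\operatorname{dist}(0,\mathbb E[K])$.*

*(iii) For $h\in\mathbb R^d$ and $\varphi\in\mathbb R^{\mathcal Y}$, the inequality $p\cdot\varphi\le h^\top\nabla L(\theta|x,p)$ holds for all $p\in\Delta$ if and only if*

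$$\sum_{S:\,S\cap A\ne\emptyset}m_\theta(S|x)\max_{y\in S\cap A}\varphi(y)\le h^\top\nabla\kappa_\theta(A|x)\quad\text{for all nonempty }A\subseteq\mathcal Y.\tag{3.3}$$

Program (3.2) has a continuum of constraints, whereas (3.3) is a finite system. Any bounded measurable $\varphi(\cdot)$ that satisfies (3.3) for one $h$ and all $x$ has $\mathbb E_P\varphi\le0$ when $\theta\in H(P)\cap\operatorname{int}\Theta$. In concave models these inequalities lose nothing, because (3.1) implies (3.3) with $h=\int(\vartheta-\theta)d\mu$.

### 3.5 Geometry of the Hull

Let $s_\theta(y|x)=\nabla\ln\kappa_\theta(\{y\}|x)$, which is the usual score if the model is complete. Define the *index of incompleteness*

$$\iota(\theta)=\max_{\|h\|=1}\mathbb E\Big[\max_{A}\ \max_{r\in\mathfrak r_{\theta,X}(A)}\Big|h^\top\Big(\nabla\kappa_\theta(A|X)-\sum_yr(y)s_\theta(y|X)\Big)\Big|\Big].$$

It depends only on the model and on $P_X$. It is zero if the model is complete, or if $G$ takes values in a fixed partition of $\mathcal Y$.

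**Theorem 3.5.** *Let Assumptions 1 and 3(a) hold.*

*(i) If $\iota=0$ on $\operatorname{int}\Theta$, then $H(P)=\Theta^*(P)=\arg\max_\theta\mathbb E_P\ln\kappa_\theta(\{Y\}|X)$ for every $P$ with covariate distribution $P_X$.*

*(ii) Suppose $\min_yp_P(y|X)\ge\underline c>0$ a.s., $\theta\in H(P)\cap\operatorname{int}\Theta$ and $\iota(\theta)>0$. Then $H(P)\ne\{\theta\}$. If Assumption 3(b)–(c) also holds, then with $\Lambda_2=C_1/c+C_0^2/c^2$,*

$$\operatorname{diam}H(P)\ge\min\Big\{\frac{\underline c\,\iota(\theta)}{2\Lambda_2},\ \operatorname{dist}(\theta,\partial\Theta)\Big\}.\tag{3.4}$$

*(iii) Under Assumptions 1–3, $H(P)=\Theta^*(P)$ for all $P$ with covariate distribution $P_X$ if and only if $\iota=0$ on $\operatorname{int}\Theta$.*

In case (i) the criterion is an ordinary mean, and no first stage is needed. The bound (3.4) does not involve the degree of misspecification. In this sense the hull cannot become spuriously precise.

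**Example 1** (Continued). The index is positive at every interior point, which has the following consequence.

**Corollary 3.1.** *In Example 1, let $P_X$ be nonatomic and let the predicted probabilities of $(0,0)$ and $(1,1)$ identify $\theta$. Let $P$ be correctly specified at $\theta_0\in\operatorname{int}\Theta$, so that $\Theta^*(P)=\{\theta_0\}$. There is $D>0$, independent of $n$ and of the selection mechanism, such that every random closed set with $\gamma_n\ge1-\alpha$ satisfies*

$$P^n(\operatorname{diam}CS_n\ge D)\ge1-2\alpha.$$

**Example 2** (Continued). Write $p$ for $p_P(1|x)$ and let

$$k^+=\min\Big\{p-a,\ (p-a)\frac{1-b}{1-a}\Big\},\qquad k^-=\max\Big\{p-b,\ (p-b)\frac ab\Big\}.$$

Let $a_0$ be the smallest eigenvalue of $\mathbb E[ZZ^\top]$ times $\min_{\theta,x}a(1-b)$.

**Proposition 3.1.** *In Example 2, suppose $P_X(Z^\top h=0)=0$ for all $h\ne0$, $0<p_P(1|X)<1$ a.s., and $H(P)\subset\operatorname{int}\Theta$.*

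*(i) $H(P)=\{\theta\in\Theta:0\in\mathbb E[Z\,[k^-,k^+]]\}$, and this set has nonempty interior.*

*(ii) $\Gamma(\theta,P)\ge a_0\operatorname{dist}(\theta,H(P))$ on $\Theta$. If $P'$ satisfies the same conditions and has the same $P_X$, then*

$$d_H(H(P),H(P'))\le a_0^{-1}\,\mathbb E\big[\|Z\|\,|p_P(1|X)-p_{P'}(1|X)|\big].$$

*(iii) If the model is misspecified, $\Theta^*(P)$ is a singleton.*

## 4. Two Routes Back to Sharpness

### 4.1 Bounded Misspecification

A researcher may ask for coverage only when $\min_\theta I(\theta,P)\le\rho$, for a chosen tolerance $\rho>0$. Let $H_\rho(P)$ be the set of $\theta$ that maximize $L_R$ for some $R\in\mathcal R(P)$ with $\mathbb E_R\bar L(\pi)-L_R(\theta)\le\rho$.

Adjoin to $\Theta$ a point $\ast$ at distance at least one from it, and set $L(\ast|x,p)=\bar L(p)-\rho$. Let $CS_{n,\rho}$ be the intersection with $\Theta$ of the confidence set of Section 3.3 for this enlarged problem, with $\Lambda$ replaced by $\max\{\Lambda,\ln(M/c)+\rho\}$.

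**Corollary 4.1.** *Let Assumption 1 hold and let $\rho>0$.*

*(i) $\Theta_I(P)\subseteq H_\rho(P)\subseteq\{\theta:I(\theta,P)\le\rho\}$. If $\min_\theta I(\theta,P)\le\rho$, then $\Theta^*(P)\subseteq H_\rho(P)$. If $\rho\ge\ln(M/c)$, then $H_\rho(P)=H(P)$.*

*(ii) Under Assumption 2, Theorem 3.2 holds with $H_\rho$ in place of $H$ when the infimum in $\gamma_n$ is restricted to laws with $\min_\theta I(\theta,P')\le\rho$.*

*(iii) $CS_{n,\rho}$ contains $H_\rho(P)$ with probability at least $1-\alpha$. Under the conditions for convergence in Theorem 3.3(iii), it converges to $H_\rho(P)$ in probability if that set is nonempty, and is otherwise empty with probability tending to one.*

*(iv) Suppose Assumption 3(a) holds, $p_P$ is bounded away from zero, $\theta\in\Theta^*(P)\cap\operatorname{int}\Theta$, $I(\theta,P)<\rho$ and $\iota(\theta)>0$. Then $H_\rho(P)\ne\{\theta\}$.*

The sets $H_\rho(P)$ trace out the price of robustness, from the sharp identified set as $\rho\downarrow0$ up to the hull. By part (iv), in the entry game of Corollary 3.1 any positive tolerance already prevents a confidence set from shrinking to a point.

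### 4.2 A Sharp Target That Can Be Learned

Theorem 3.2 concerns the target $\Theta^*(P)$. It can be avoided by changing the target only at rough distributions. Suppose that

$$\sum_S|m_\theta(S|x)-m_\theta(S|x')|\le C_X\|x-x'\|\quad\text{for all }\theta,x,x'.\tag{4.1}$$

Fix $c'\in(0,c)$ and $C'>C_X$. Let $\mathcal F$ be the set of functions $f:\mathcal X\to\Delta$ with all coordinates at least $c'$ and $\|f(x)-f(x')\|_1\le C'\|x-x'\|$. Let $q^*_{\theta,f}(\cdot|x)$ attain the maximum in $L(\theta|x,f(x))$, and define

$$J(\theta,P)=\max_{f\in\mathcal F}\ \mathbb E_P\ln\frac{f(Y|X)}{q^*_{\theta,f}(Y|X)},\qquad\Theta^\circ(P)=\arg\min_{\theta\in\Theta}J(\theta,P).$$

The ratio is the optimal e-variable of Grünwald, de Heide, and Koolen (2024) for the alternative $f$. Kaido and Zhang (2025) use such ratios to test correctly specified incomplete models. Here we use them to define the estimand.

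**Theorem 4.1.** *Let Assumptions 1 and 3(b) and condition (4.1) hold. For every $P$, the set $\Theta^\circ(P)$ is nonempty, and:*

*(i) it equals $\Theta^*(P)$ if $p_P\in\mathcal F$, or if the model is complete;*

*(ii) it equals $\Theta_I(P)$ if the model is correctly specified, whatever the selection mechanism;*

*(iii) with $P_n$ the empirical distribution and $\zeta_n$ the constant in (A.4), which does not depend on $P$, the set*

$$\{\theta:\ J(\theta,P_n)\le\min_\vartheta J(\vartheta,P_n)+2\zeta_n\}$$

*contains $\Theta^\circ(P)$ with probability at least $1-\alpha$. For $\alpha=1/n$ it converges to $\Theta^\circ(P)$ in probability in the Hausdorff distance.*

The confidence set is a level set of the kind used by Chernozhukov, Hong, and Tamer (2007). The price of Theorem 4.1 is that, for a misspecified incomplete model with $p_P\notin\mathcal F$, the target can depend on the choice of $\mathcal F$.

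## 5. Conclusions

In a complete model, the pseudo-true value can be learned without restricting the conditional distribution of outcomes. In incomplete models this generally fails, and under our assumptions what can be learned is exactly the pseudo-true hull. A researcher who wants a smaller limit can bound the roughness of the choice probabilities, bound the misspecification, or change the target. Our confidence sets establish what is attainable, and their constants are conservative. Efficient implementation and continuous outcomes are left open.

## Appendix A: Proofs of Main Theorems

We drop $x$ from the notation when it is fixed. For $\lambda\in\mathbb R_+^{\mathcal Y}$, selecting a maximizer of $\lambda$ in each $S$ gives

$$\max_{q\in\mathfrak q_\theta}q\cdot\lambda=\sum_Sm_\theta(S)\max_{y\in S}\lambda(y)=\int_0^\infty\kappa_\theta(\{\lambda>t\})\,dt.\tag{A.1}$$

**Lemma A.1.** *Let Assumption 1 hold. Let $q^*$ attain the maximum in $L(\theta|p)$, and let $\lambda=p/q^*$ on the support of $p$ and $\lambda=0$ elsewhere.*

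*(i) $-\ln(M/c)\le L(\theta|p)\le\bar L(p)\le0$, and $L(\theta|p)=\bar L(p)$ if and only if $p\in\mathfrak q_\theta$.*

*(ii) $\max_{q\in\mathfrak q_\theta}q\cdot\lambda=q^*\cdot\lambda=1$ and $\lambda\le1/c$.*

*(iii) For all $\vartheta\in\Theta$,*

$$L(\vartheta|p)\le L(\theta|p)+\sum_S[m_\vartheta(S)-m_\theta(S)]\max_{y\in S}\lambda(y).\tag{A.2}$$

*(iv) $L$ is $\Lambda$-Lipschitz in $\theta$ and continuous in $(\theta,x,p)$.*

*Proof.* The uniform rule $\sigma_0$ gives $q_{\theta,\sigma_0}(y)\ge\kappa_\theta(\{y\})/M\ge c/M$. This and the information inequality give (i).

The derivative of the objective at $q^*$ toward $q\in\mathfrak q_\theta$ is $q\cdot\lambda-1$, which must be nonpositive. Also $\lambda(y)\kappa_\theta(\{y\})\le1$ by (A.1). This gives (ii).

For $q\in\mathfrak q_\vartheta$, the inequality $\ln v\le v-1$ gives $\sum_yp(y)\ln(q(y)/q^*(y))\le q\cdot\lambda-1$. Applying (A.1) at $\vartheta$ and at $\theta$ gives (iii), and hence the Lipschitz bound.

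Finally, for $t\in(0,1)$ let $L_t=\max_\sigma\sum_yp(y)\ln[(1-t)q_{\theta,\sigma}(y)+tq_{\theta,\sigma_0}(y)]$. This function is continuous, and $L+\ln(1-t)\le L_t\le L$. So $L$ is a uniform limit of continuous functions. $\square$

**Lemma A.2.** *Let $\mathcal M$ be a nonempty convex set of finitely supported nonnegative measures on $\Theta$. Then*

$$\min_{R\in\mathcal R(P)}\sup_{\mu\in\mathcal M}\mathbb E_Rf_{\theta,\mu}=\sup\{\mathbb E_P\varphi:\ \varphi\text{ is continuous and satisfies (3.1) for some }\mu\in\mathcal M\}.$$

*Proof.* A law $R$ on $\mathcal X\times\Delta$ is a refinement if and only if $\mathbb E_R[\pi\cdot\varphi(X)]=\mathbb E_P\varphi$ for all continuous $\varphi$. Hence $\mathcal R(P)$ is convex and weakly compact. The left side equals $\min_R\sup_{\mu,\varphi}\Psi$, where $R$ now ranges over all laws on $\mathcal X\times\Delta$ and

$$\Psi=\mathbb E_R[f_{\theta,\mu}(X,\pi)-\pi\cdot\varphi(X)]+\mathbb E_P\varphi.$$

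The minimax theorem of Fan (1953) allows the minimum and the supremum to be interchanged for a function that is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second. It applies to $\Psi$, and

$$\min_R\Psi=\min_{x,p}\,[f_{\theta,\mu}(x,p)-p\cdot\varphi(x)]+\mathbb E_P\varphi.$$

Adding the first term on the right to every coordinate of $\varphi$ yields a function that satisfies (3.1) and has mean $\min_R\Psi$. Conversely, if $\varphi$ satisfies (3.1), then $\min_R\Psi\ge\mathbb E_P\varphi$. $\square$

**Proof of Theorem 3.1.** The supremum in the definition of $\Gamma$ is lower semicontinuous in $R$, so the minimum is attained. Hence $H(P)=\{\Gamma=0\}$.

The set $\{\theta:\Gamma(\theta,P)\le\epsilon\}$ is closed for every $\epsilon\ge0$. Indeed, suppose $L_{R_k}(\vartheta)-L_{R_k}(\theta_k)\le\epsilon\|\vartheta-\theta_k\|$ for all $\vartheta$, with $\theta_k\to\theta$. Along a subsequence $R_k$ converges weakly to a refinement, and the inequality passes to the limit by Lemma A.1(iv).

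The trivial refinement $R_P$, under which $\pi=p_P(X)$, shows that $\Theta^*(P)\subseteq H(P)$.

The supremum in $\Gamma$ equals the supremum of $\mathbb E_Rf_{\theta,\mu}$ over $\mu$ with $\int\|\vartheta-\theta\|d\mu\le1$. Lemma A.2 therefore gives the duality formula for continuous certificates. Measurable ones add nothing, because (3.1) implies $\mathbb E_P\varphi\le\mathbb E_Rf_{\theta,\mu}$ for every refinement.

In a complete model $L$ is linear in $p$, so $L_R$ does not depend on $R$. $\square$

**Proof of Theorem 3.2.** Let $\theta$ maximize $L_R$ for some $R\in\mathcal R(P)$. Fix $\epsilon>0$, and let $E$ be the event that $CS_n$ meets the open ball $O$ of radius $\epsilon$ around $\theta$. We write $L_{P'}$ for the criterion of the trivial refinement of a law $P'$.

*Step 1: making the maximizer unique.* Let $R^\circ$ be the law of $(X,q_{\theta,\sigma}(\cdot|X))$, where $\sigma$ is drawn uniformly from the finitely many deterministic selection rules, independently of $X$. The predictions of these rules have convex hull $\mathfrak q_{\theta,x}$. By Lemma A.1(i), $L_{R^\circ}(\vartheta)\le L_{R^\circ}(\theta)$, with equality only if $\mathfrak q_{\theta,X}\subseteq\mathfrak q_{\vartheta,X}$ a.s. By Assumption 2(b), equality forces $\vartheta=\theta$.

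For $t\in(0,1]$, let $R_t=(1-t)R+tR^\circ$. Then $\theta$ is the unique maximizer of $L_{R_t}$, so there is $b>0$ with $L_{R_t}(\vartheta)\le L_{R_t}(\theta)-3b$ for $\vartheta\notin O$. The law $R_t$ refines a law $P_t$ that has covariate distribution $P_X$ and is within $t$ of $P$ in total variation.

*Step 2: hiding the refinement in the covariate.* Choose a measurable $g:\mathcal X\times[0,1]\to\Delta$ such that $(X,g(X,V))\sim R_t$ when $V$ is uniform and independent of $X$. By Assumption 2(a), partition $\mathcal X$ into cells $A_1,\dots,A_k$ of probability $1/k$. For $v\in[0,1]^k$, let $P_v$ have covariate distribution $P_X$ and choice probabilities $g(x,v_j)$ on $A_j$.

Draw $v$ uniformly. For each $\vartheta$,

$$L_{P_v}(\vartheta)=\sum_{j=1}^k\int_{A_j}L(\vartheta|x,g(x,v_j))\,dP_X(x)$$

is a sum of independent terms. It has mean $L_{R_t}(\vartheta)$ and variance $O(1/k)$. All these functions of $\vartheta$ are $\Lambda$-Lipschitz on a compact set. Hence the set $\mathcal V_k=\{v:\|L_{P_v}-L_{R_t}\|_\infty<b\}$ has measure tending to one.

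Now draw $v$ and then a sample from $P_v$. If $X_1,\dots,X_n$ lie in distinct cells, the outcomes are conditionally independent with distributions $\int g(X_i,v')dv'=p_{P_t}(X_i)$. Two covariates share a cell with probability at most $n^2/k$. Therefore

$$\Big|\int P_v^n(E)\,dv-P_t^n(E)\Big|\le\frac{n^2}k.\tag{A.3}$$

*Step 3: smoothing.* Fix $v\in\mathcal V_k$. The function $p_{P_v}$ is an $L^1(P_X)$ limit of strictly positive $\Delta$-valued polynomials. To see this, approximate it by a continuous function, project on $\Delta$, shrink toward the uniform distribution, and apply the Weierstrass theorem to $M-1$ coordinates.

Let $P'_l\in\mathcal P(P_X)$ be the corresponding laws. They converge to $P_v$ in total variation, and $L_{P'_l}\to L_{P_v}$ uniformly by Lemma A.1(iv). For large $l$ we have $\|L_{P'_l}-L_{R_t}\|_\infty<b$. Then $\Theta^*(P'_l)\subseteq O$, and so $(P_l')^n(E)\ge\gamma_n$. It follows that $P_v^n(E)\ge\gamma_n$.

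Letting $k\to\infty$ in (A.3) gives $P_t^n(E)\ge\gamma_n$. Letting $t\downarrow0$ gives $P^n(E)\ge\gamma_n$. Since $CS_n$ is closed, $E$ decreases to $\{\theta\in CS_n\}$ as $\epsilon\downarrow0$. $\square$

**Proof of Theorem 3.3.** We have $|g_{t,w}|\le\Lambda$, so $\varphi_i\equiv-\Lambda$ is feasible in (3.2). By Hoeffding's inequality, a mean of $n$ independent variables with range $\ell$ deviates from its expectation by more than $\ell u_n$ in a given direction with probability at most $\alpha/(2N^2)$. Given $\hat p$ and the covariates, $T_n(t)$ is such a mean, with $\ell=B+\Lambda$ and expectation

$$\bar T_n(t)=\frac1n\sum_ip_P(X_i)\cdot\hat\varphi_i.$$

*Part (i).* For each $t\in\Theta_n$ within $n^{-2}$ of $H(P)$, fix a refinement $R(t)$ that has a maximizer within $n^{-2}$ of $t$. For $\vartheta\in\Theta_n$, let

$$z_{t,\vartheta}(x)=\frac{\mathbb E_{R(t)}[L(\vartheta|X,\pi)-L(t|X,\pi)\mid X=x]}{\max\{\|\vartheta-t\|,1/n\}}.$$

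Then $|z_{t,\vartheta}|\le\Lambda$ and $\mathbb Ez_{t,\vartheta}(X)\le n\cdot\Lambda n^{-2}=\Lambda/n$. Integrating the constraint in (3.2) against the conditional law of $\pi$ given $X=X_i$ yields

$$\bar T_n(t)\le\sum_\vartheta\hat w(\vartheta)\frac1n\sum_iz_{t,\vartheta}(X_i).$$

By a union bound over at most $N^2+N$ events, the following hold with probability at least $1-\alpha$. Every inner average is at most $\Lambda/n+2\Lambda u_n$, and $T_n(t)\le\bar T_n(t)+(B+\Lambda)u_n$ for every $t$. On this event $T_n(t)\le\tau_n$ for every $t$ within $n^{-2}$ of $H(P)$, so $H(P)\subseteq CS_n$.

*Part (ii).* Let $\Gamma_n(t)=\min_R\max_w\mathbb E_Rg_{t,w}\in[0,\Lambda]$. By Lemma A.2, there are nonrandom $w$ and $\varphi$ with $p\cdot\varphi(x)\le g_{t,w}(x,p)$ for all $(x,p)$ and $\mathbb E_P\varphi\ge\Gamma_n(t)-\Lambda/n$.

Replace $\varphi(x)$ by the constant vector $-\Lambda$ wherever $p_P(x)\cdot\varphi(x)<-\Lambda$. This preserves the constraint and does not lower the mean. Taking $p=e_y$ gives $\varphi\le\Lambda$. Since now $p_P(x)\cdot\varphi(x)\ge-\Lambda$, we get $\varphi(y|x)\ge-2\Lambda/p_P(y|x)\ge-B$ a.s.

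Thus $(w,\varphi(X_1),\dots,\varphi(X_n))$ is feasible in (3.2). Optimality of the solution gives

$$\bar T_n(t)\ge\frac1n\sum_ip_P(X_i)\cdot\varphi(X_i)-2B\eta_n.$$

By a union bound over $2N$ events, with probability at least $1-\alpha$ we have, for all $t$,

$$T_n(t)\ge\Gamma_n(t)-\Lambda/n-2B\eta_n-2(B+\Lambda)u_n.$$

On this event, let $T_n(t)\le\tau_n$. Then

$$\Gamma_n(t)+2\Lambda/n\le\epsilon:=2B(\eta_n+4u_n+2/n).$$

Let $R$ attain $\Gamma_n(t)$. Approximating $\vartheta\in\Theta$ by a grid point and using $\Gamma_n(t)\le\Lambda$ gives

$$L_R(\vartheta)-L_R(t)\le\epsilon\max\{\|\vartheta-t\|,1/n\}\quad\text{for all }\vartheta\in\Theta.$$

As in Ekeland (1974), let $\theta'$ maximize $L_R(\vartheta)-2\epsilon\|\vartheta-t\|$. Then

$$2\epsilon\|\theta'-t\|\le L_R(\theta')-L_R(t)\le\epsilon\max\{\|\theta'-t\|,1/n\},$$

so $\|\theta'-t\|\le1/(2n)$. The triangle inequality gives $L_R(\vartheta)-L_R(\theta')\le2\epsilon\|\vartheta-\theta'\|$ for all $\vartheta$, so $\Gamma(\theta',P)\le2\epsilon$. Every point of $CS_n$ is within $n^{-2}$ of such a $t$, which proves (ii).

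*Part (iii).* The compact sets $\{\Gamma\le\epsilon\}$ decrease to $H(P)$ as $\epsilon\downarrow0$, so they converge to it in the Hausdorff distance. Both claims follow from (i) and (ii). $\square$

**Proof of Theorem 3.4.** *Differentiability.* Fix $p$, take $q^*=q_{\theta,\sigma^*}$, and let $\lambda$ be as in Lemma A.1. As a function of $\vartheta$, $L(\vartheta|p)$ lies between $\sum_yp(y)\ln q_{\vartheta,\sigma^*}(y)$ and the right side of (A.2). Both bounds are differentiable at the interior point $\theta$ and equal $L(\theta|p)$ there. Their gradients therefore agree, and $L$ is differentiable with

$$\nabla L(\theta|p)=\int_0^\infty\nabla\kappa_\theta(\{\lambda>t\})\,dt.$$

Dominated convergence gives $\nabla L_R=\mathbb E_R\nabla L$. We next establish two facts.

*Fact 1. Every $p\in\Delta$ can be written as $\sum_A\omega_Ar_A$, with $\omega\ge0$, $r_A\in\mathfrak r_\theta(A)$ and $\nabla L(\theta|p)=\sum_A\omega_A\nabla\kappa_\theta(A)$.*

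Let $\omega_A$ be the length of $\{t>0:\{\lambda>t\}=A\}$. Then $p=\lambda q^*=\sum_A\omega_Aq^*\mathbf 1_A$, and the gradient formula holds. By Lemma A.1(ii) and (A.1), $\sum_A\omega_Aq^*(A)=1=\sum_A\omega_A\kappa_\theta(A)$. Since $q^*(A)\le\kappa_\theta(A)$, equality holds whenever $\omega_A>0$. For these $A$ we have $q^*\mathbf 1_A\in\mathfrak r_\theta(A)$.

*Fact 2. If $r\in\mathfrak r_\theta(A)$ and $p=r/\kappa_\theta(A)$, then $\nabla L(\theta|p)=\nabla\kappa_\theta(A)/\kappa_\theta(A)$.*

By Jensen's inequality, $L(\vartheta|p)\le\bar L(p)+\ln\kappa_\vartheta(A)$ for all $\vartheta$. Equality holds at $\theta$, so the gradients agree there.

*Part (i).* Consider the random set that places mass $\omega_Am_\theta(S)$ on $S\cap A$, for each pair with $S\cap A\ne\emptyset$. By Artstein's theorem applied to it, the constraints in $K(\theta,x,p)$ hold if and only if $p=\sum_A\omega_Ar_A$ for some $r_A\in\mathfrak r_\theta(A)$.

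Fact 1 gives $\nabla L(\theta|x,p)\in K(\theta,x,p)$. The graph of $p\mapsto K(\theta,x,p)$ is a polytope, so $\mathbb E_R[\nabla L\mid X=x]\in K(\theta,x,p_P(x))$ for every refinement.

Conversely, take a measurable selection of $K$. By Filippov's measurable implicit function theorem, it can be represented with measurable $\omega_A(x)$ and $r_A(x)$. Given $X=x$, let $\pi=r_A/\kappa_\theta(A)$ with probability $\omega_A\kappa_\theta(A)$. This is a refinement, and by Fact 2 its gradient is the mean of the selection.

*Part (ii).* The gradient vanishes at an interior maximizer. If $L_R$ is concave, the supremum in the definition of $\Gamma$ equals $\|\nabla L_R(\theta)\|$.

*Part (iii).* The left side of (3.3) is $\max_{r\in\mathfrak r_\theta(A)}r\cdot\varphi$. Necessity follows from Fact 2 and sufficiency from Fact 1. $\square$

**Proof of Theorem 3.5.** *Part (i).* If $\iota(\theta)=0$, Fact 1 gives $\nabla L(\theta|x,p)=\sum_yp(y)s_\theta(y|x)$ for all $p$ and almost every $x$. Hence $L_R(\theta)-\mathbb E_P\ln\kappa_\theta(\{Y\}|X)$ has zero gradient on $\operatorname{int}\Theta$, and it is constant on $\Theta$.

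*Part (ii).* Let $h$ attain $\iota(\theta)$. Let $A(x)$ and $r(x)$ attain the inner maxima. These can be chosen measurably, since only finitely many deterministic rules need be compared. Let $j(x)$ be the expression inside the absolute value.

Define refinements $R^+$ and $R^-$ as follows. Where $\pm j(x)>0$, under $R^\pm$ let $\pi=r/\kappa_\theta(A)$ with probability $\underline c\,\kappa_\theta(A)$, and let $\pi=e_y$ with probability $p_P(y|x)-\underline c\,r(y)\ge0$. Elsewhere let $\pi=e_y$ with probability $p_P(y|x)$. By Fact 2, which also gives $\nabla L(\theta|x,e_y)=s_\theta(y|x)$,

$$h^\top[\nabla L_{R^+}(\theta)-\nabla L_{R^-}(\theta)]=\underline c\,\mathbb E|j(X)|=\underline c\,\iota(\theta)>0.$$

If $H(P)=\{\theta\}$, both gradients would vanish, a contradiction.

Under Assumption 3(b)–(c), the two bounds used to prove differentiability have $\Lambda_2$-Lipschitz gradients. Hence, on $\operatorname{int}\Theta$,

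$$|L_R(\vartheta)-L_R(\theta')-\nabla L_R(\theta')^\top(\vartheta-\theta')|\le\tfrac12\Lambda_2\|\vartheta-\theta'\|^2.$$

On an open convex set this implies that $\nabla L_R$ is $\Lambda_2$-Lipschitz. If $\operatorname{diam}H(P)<\operatorname{dist}(\theta,\partial\Theta)$, the maximizers of $L_{R^\pm}$ are interior and lie within $\operatorname{diam}H(P)$ of $\theta$. So $\|\nabla L_{R^\pm}(\theta)\|\le\Lambda_2\operatorname{diam}H(P)$, which gives (3.4).

*Part (iii).* Sufficiency is part (i). For necessity, suppose $\iota(\theta)>0$ at an interior point. Apply Steps 1 and 2 of the proof of Theorem 3.2 with $t=1$, choosing $g(x,v)\in\mathfrak q_{\theta,x}$. For any $\epsilon>0$, this yields a law $P_v$ with $\theta\in\Theta_I(P_v)$ and $\operatorname{diam}\Theta^*(P_v)\le2\epsilon$. Its choice probabilities are at least $c$, so (3.4) bounds $\operatorname{diam}H(P_v)$ below by a positive number that does not depend on $\epsilon$. $\square$

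**Proof of Corollary 3.1.** Take $A=\mathcal Y$, so that $\nabla\kappa_\theta(A)=0$. The two extreme predictions differ by moving the mass $m_\theta(\{(1,0),(0,1)\}|x)>0$ between these two outcomes. Hence, for any unit vector $h$,

$$\iota(\theta)\ge\tfrac12\,\mathbb E\Big[m_\theta(\{(1,0),(0,1)\}|X)\,\big|h^\top\big(s_\theta((1,0)|X)-s_\theta((0,1)|X)\big)\big|\Big].$$

We have

$$\kappa_\theta(\{(1,0)\}|x)=F_\theta(U_1\ge-x_1^\top\beta_1,\ U_2<-x_2^\top\beta_2-\delta_2),$$

$$\kappa_\theta(\{(0,1)\}|x)=F_\theta(U_1<-x_1^\top\beta_1-\delta_1,\ U_2\ge-x_2^\top\beta_2).$$

The first has a positive derivative in player 1's intercept, and the second has a negative one. So $\iota(\theta_0)>0$.

Correct specification gives $p_P\ge c$. Let $D$ be the right side of (3.4) at $\theta_0$ with $\underline c=c$. Then $H(P)$ contains two points at distance at least $D$. By Theorem 3.2, each lies in $CS_n$ with probability at least $1-\alpha$. $\square$

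**Proof of Proposition 3.1.** The maximizing $q(1)$ is the point of $[a,b]$ nearest to $p$. Thus, on all of $\mathbb R^d$,

$$\nabla L(\theta|x,p)=z\,[(p-b)_+-(a-p)_+].$$

The bracket is nonincreasing in $z^\top\theta$, so $L$ is concave in $\theta$. As a function of $p\in[0,1]$, the bracket has concave envelope $k^+$ and convex envelope $k^-$. The gradients $\nabla L_R(\theta)$ are therefore exactly the vectors

$$\psi_\xi(\theta)=\mathbb E\big[Z\{\xi(X)k^++(1-\xi(X))k^-\}\big],\qquad\xi:\mathcal X\to[0,1]\text{ measurable}.$$

Since $H(P)\subset\operatorname{int}\Theta$, this proves the formula in (i).

Differentiate in the index $z^\top\theta$, using $a'=a(1-a)$ and $b'=b(1-b)$. The slope of $k^+$ is $-a(1-a)$ when $p<a$, and it is

$$-a(1-b)-(p-a)(b-a)\frac{1-b}{1-a}$$

when $p>a$. The slope of $k^-$ is $-b(1-b)$ when $p>b$, and it is

$$-a(1-b)-(b-p)(b-a)\frac ab$$

when $p<b$. All four slopes are at most $-a(1-b)$. So each $\psi_\xi$ is the gradient of a function that is strongly concave on $\Theta$ with modulus $a_0$.

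Let $\theta_\xi$ maximize that function over $\Theta$. Since $\psi_\xi(\theta_\xi)$ is the gradient of some concave $L_R$, the point $\theta_\xi$ also maximizes $L_R$. It thus lies in $H(P)\subset\operatorname{int}\Theta$, and $\psi_\xi(\theta_\xi)=0$. Hence $H(P)$ is the set of all the points $\theta_\xi$.

The set $\{\psi_\xi(\theta)\}_\xi$ is compact and convex. At $\theta=\theta_{1/2}$, its support function is $\frac12\mathbb E[|Z^\top h|(k^+-k^-)]$. This is positive for $h\ne0$, because $k^+>k^-$ when $0<p<1$ and $a<b$. By continuity the support function stays positive on the unit sphere for all nearby $\theta$, so these $\theta$ lie in $H(P)$. This completes (i).

For (ii), let $\theta\notin H(P)$ and write $\nabla L_R(\theta)=\psi_\xi(\theta)$. By strong concavity, the derivative of $L_R$ at $\theta$ in the unit direction toward $\theta_\xi$ is at least $a_0\|\theta_\xi-\theta\|$. This gives the bound on $\Gamma$. The functions $k^\pm$ are 1-Lipschitz in $p$. So replacing $P$ by $P'$ moves $\psi_\xi$ by at most $\mathbb E[\|Z\|\,|p_P-p_{P'}|]$, and moves $\theta_\xi$ by at most $1/a_0$ times this amount.

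For (iii), suppose $\theta\ne\theta'$ both belong to $\Theta^*(P)$. Misspecification implies that, with positive probability, $p_P(1|X)\notin[a,b]$ at $\theta$ and $Z^\top(\theta'-\theta)\ne0$. For such $x$, the function $L(\cdot|x,p_P(x))$ is strictly concave near $\theta$ along the segment to $\theta'$. For all other $x$ it is concave. The midpoint then has a strictly larger criterion value, a contradiction. $\square$

**Proof of Corollary 4.1.** The function $\bar L(p)-L(\theta|x,p)=\min_{q\in\mathfrak q_{\theta,x}}\sum_yp(y)\ln(p(y)/q(y))$ is convex in $p$ and at most $\ln(M/c)$. Jensen's inequality and the trivial refinement give (i).

The set $H_\rho(P)$ is the intersection with $\Theta$ of the hull of the enlarged problem. The proofs of Lemma A.2 and Theorem 3.3, and the closedness of $\{\Gamma\le\epsilon\}$, use only compactness and Lemma A.1(iv). These properties hold for the enlarged problem. Since $\ast$ is isolated, (iii) follows.

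For (ii), apply the proof of Theorem 3.2 to the enlarged problem with $\epsilon<1$. Step 1 remains valid because $L_{R^\circ}(\ast)=L_{R^\circ}(\theta)-\rho$. In Step 3, the maximizers over the enlarged space lie in $O$, so $\ast$ is not among them. Hence $\min_\theta I(\theta,P'_l)<\rho$, and the restricted coverage requirement applies to $P'_l$.

For (iv), take $R^\pm$ from the proof of Theorem 3.5 and consider the refinements $(1-t)R_P+tR^\pm$. Choose $t>0$ so that $(1-t)I(\theta,P)+t\ln(M/c)\le\rho$. All maximizers over $\Theta$ for these two refinements then lie in $H_\rho(P)$. Their gradients at $\theta$ differ, so $\theta$ cannot be a maximizer for both. $\square$

**Proof of Theorem 4.1.** The class $\mathcal F$ is compact in the supremum norm. For $p\ge c'$ the maximizer in $L(\theta|x,p)$ is unique, and it is continuous in $(\theta,x,p)$ by Berge's theorem. Hence $(\theta,f)\mapsto\ln(f/q^*_{\theta,f})$ is continuous into the space of continuous functions. Its image $\mathcal G$ is compact, and its members take values in $[\ln c',\ln(1/c)]$. In particular, $J(\cdot,P)$ is continuous and $\Theta^\circ(P)$ is nonempty.

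*Part (i).* Let $\lambda=f/q^*_{\theta,f}$. For $p\in\Delta$ and $q\in\mathfrak q_{\theta,x}$, Jensen's inequality and Lemma A.1(ii) give

$$\sum_yp(y)\ln\lambda(y)\le\sum_yp(y)\ln\frac{p(y)}{q(y)}+\ln(q\cdot\lambda)\le\sum_yp(y)\ln\frac{p(y)}{q(y)}.$$

Therefore $J\le I$. If $p_P\in\mathcal F$, the choice $f=p_P$ gives $J=I$. In a complete model $q^*_{\theta,f}$ does not depend on $f$, so $J-I$ does not depend on $\theta$.

*Part (ii).* The choice $f=q_{\theta,\sigma}\in\mathcal F$ shows that $J\ge0$. So $J=0$ on $\Theta_I(P)$.

Let $\theta\notin\Theta_I(P)$. For some $A$, $p_P(A|X)>\kappa_\theta(A|X)$ with positive probability. Hence there is a Lipschitz $g:\mathcal X\to[0,1]$ with

$$\mathbb E[g(X)\{p_P(A|X)-\kappa_\theta(A|X)\}]>0.$$

Let $q=q_{\theta,\sigma}$ for a rule that selects in $A$ whenever possible, and set

$$\lambda(y|x)=\frac{1+\epsilon g(x)\mathbf 1\{y\in A\}}{1+\epsilon g(x)\kappa_\theta(A|x)},\qquad f=q\lambda.$$

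For small $\epsilon>0$ we have $f\in\mathcal F$, because $c'<c$ and $C'>C_X$. Every $q'\in\mathfrak q_{\theta,x}$ satisfies $q'\cdot\lambda\le1$. This first-order condition is sufficient by concavity, so $q^*_{\theta,f}=q$. Then

$$J(\theta,P)\ge\mathbb E_P\ln\lambda=\epsilon\,\mathbb E[g(X)\{p_P(A|X)-\kappa_\theta(A|X)\}]+O(\epsilon^2)>0.$$

*Part (iii).* Let $N_k$ be the size of a smallest $(1/k)$-net of $\mathcal G$ with centers in $\mathcal G$, and define

$$\zeta_n=\inf_{k\ge1}\Big\{\frac2k+\ln\Big(\frac1{cc'}\Big)\sqrt{\frac{\ln(2N_k/\alpha)}{2n}}\Big\}.\tag{A.4}$$

By Hoeffding's inequality and a union bound, $\sup_\theta|J(\theta,P_n)-J(\theta,P)|\le\zeta_n$ with probability at least $1-\alpha$. On this event the confidence set contains $\Theta^\circ(P)$ and is contained in

$$\{\theta:J(\theta,P)\le\min_\vartheta J(\vartheta,P)+4\zeta_n\}.$$

For $\alpha=1/n$ we have $\zeta_n\to0$. Continuity of $J(\cdot,P)$ and compactness of $\Theta$ give the convergence. $\square$
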